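\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate,booktabs}

\newcommand{\doc}{\operatorname{doc}}
\newcommand{\fcns}{\operatorname{fcns}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cl}{\mathord{\rangle}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ex}{\mathbf{E}}

\title{Empirical Tree Entropies in a Stream:\\ A Tight Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Empirical Tree Entropies in a Stream}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For strings over a fixed alphabet, a one-pass encoder with constant memory can approach the empirical entropy of any fixed order. We show that this fails for trees that are read in document order, and we determine the loss. Fix the alphabet and the order, and let $H$ be one of the four entropy bounds compared by Hucke, Lohrey and Seelbach Benkner. Constant memory suffices to encode a tree of size $n$ with $2H+\epsilon n$ bits. Now let the depth be at most $D$, where $\log^3 n\le D\le n$, and allow error probability $\delta\le 1/3$. No one-pass encoder with write-only output and $o(\min\{D,\sqrt{D\log(n/\delta)}\})$ bits of memory can lower the factor $2$ (for label-shape entropy we assume order at least two and at least three labels). With $\OO(\min\{D,\sqrt{D\log(n/\delta)}\})$ bits the factor drops to $1$. We also prove lower bounds for several passes. They show that the factor $2$ in the known bound of label-shape entropy by degree entropy for unlabeled trees remains necessary for every measure that a deterministic encoder attains with $\OO(1)$ passes and $o(n)$ memory.
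\end{abstract}

\section{Introduction}

One reason for the success of higher-order empirical entropy in string compression is that it is cheap to attain. If the alphabet and the order are fixed, an encoder can cut its input into blocks of constant length and encode them one after the other. This needs one pass and constant memory, and it wastes only $\epsilon$ bits per symbol. Memory becomes an obstacle only when the order grows or the redundancy has to be very small \cite{Gagie07,GagieM07}.

For node-labeled unranked trees there are several competing notions. Ferragina et al.~\cite{FLMM09} defined the label entropy $H_k^\ell$, and Jansson et al.~\cite{JSS12} the degree entropy $H^{\deg}$. Ga\'nczorz \cite{Ganczorz20} added the conditional variants $H_k^{\ell,\deg}$ and $H_k^{\deg,\ell}$. Hucke, Lohrey and Seelbach Benkner \cite{HLS19} defined the label-shape entropy $H_k$ by means of the first-child next-sibling encoding. For a fixed alphabet and a fixed order $k$, a tree $t$ of size $n$ can be stored within each of the four bounds
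\begin{equation}\label{eq-four}
H_k,\qquad H_k^\ell+H_k^{\ell,\deg},\qquad H^{\deg}+H_k^{\deg,\ell},\qquad H^{\deg}+H_k^\ell,
\end{equation}
up to $o(n)$ bits \cite{Ganczorz20,HLS19}. These bounds were compared in \cite{HLS20}. For unlabeled trees the last three are equal to $H^{\deg}$, and \cite[Theorem~4]{HLS20} states that
\begin{equation}\label{eq-source}
H_k(t)\le 2H^{\deg}(t)+2\log_2 n+4 \qquad (k\ge1,\ n\ge2).
\end{equation}

The strongest case of \eqref{eq-source} is $k=1$, and it has an algorithmic meaning. Trees such as XML data usually arrive in \emph{document order}, as a sequence of opening and closing tags. For an unlabeled tree, $H_1(t)$ is essentially the first-order entropy of this sequence. So \eqref{eq-source} says that an encoder with constant memory comes within a factor $2$ of the degree entropy. Could a better entropy notion, or a better encoder of this kind, reduce the factor? And is there any such guarantee for labeled trees?

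In this paper we answer both questions. Let $H$ be one of the bounds \eqref{eq-four}, with fixed alphabet and fixed order. We ask for the least $\lambda$ such that a streaming encoder with write-only output can achieve $\lambda H(t)+\epsilon n$ bits for every $\epsilon>0$. Table~\ref{tab-results} lists the results.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
encoder & memory $s$ (bits) & factor & \\
\midrule
one pass, deterministic & $\OO(1)$ & at most $2$ & Theorem~\ref{thm-two}\\
one pass, error $\delta$ & $\OO(\sqrt{D\kappa})$ & at most $1$ & Theorem~\ref{thm-one}\\
one pass, error $\delta$ & $o(\sqrt{D\kappa})$ & at least $2$ & Theorem~\ref{thm-onepass}\\
$p$ passes, error $1/3$ & $o(\sqrt{D}/p)$ & at least $2$ & Theorem~\ref{thm-multipass}\\
$p$ passes, deterministic & $o(D/p)$ & at least $2$ & Theorem~\ref{thm-multipass}\\
\bottomrule
\end{tabular}
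\medskip
\caption{Results for trees of size $n$ and depth at most $D$, where $\log^3n\le D\le n$, $0\le\delta\le1/3$ and $\kappa=\min\{D,\log(n/\delta)\}$. For $H=H_k$ the lower bounds assume $k\ge2$ and at least three labels.}
\label{tab-results}
\end{table}

For one pass there is a dichotomy. Constant memory gives the factor $2$ for all four bounds at once. More memory does not improve the factor until it reaches the order $\min\{D,\sqrt{D\log(n/\delta)}\}$, and at this order the factor becomes $1$. In particular, a deterministic encoder that beats the factor $2$ needs as much memory as a full stack, up to a constant, whereas a randomized one needs only about the square root of this.

For the three bounds that involve degrees, the hard trees are unlabeled. Hence the factor $2$ in \eqref{eq-source} is not caused by the first-child next-sibling encoding. It is forced on every measure that can be attained deterministically with $\OO(1)$ passes and sublinear memory (Corollary~\ref{cor-barrier}).

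Let us comment on earlier work. The closest result known to us is due to Mayordomo, Moser and Perifel \cite{MMP11}. Motivated by XML, they showed that pushdown compressors and deterministic online compressors with polylogarithmic memory are incomparable on infinite sequences. That result concerns neither tree entropies nor randomization, and it gives no matching upper bound. Konrad and Magniez \cite{KonradM10} proved linear memory bounds for validating ternary trees and for computing the first-child next-sibling encoding in one pass. These bounds hold for randomized algorithms, so by Theorem~\ref{thm-one} they do not carry over to compression. Our hard trees use the device that is customary in this area, namely a word followed by its mirror image along a caterpillar.

Magniez, Mathieu and Nayak \cite{MMN14} recognize well-parenthesized words with $\OO(\sqrt{n\log n})$ bits by combining long blocks with a summary of the stack, and Fran\c{c}ois et al.~\cite{FMRS16} use sampling to test visibly pushdown languages. Our randomized encoder combines these two ideas with Slepian--Wolf coding \cite{SW73}. Our lower bounds start from an observation of Gagie and Manzini \cite{Gagie07,GagieM07}: a factor of the input can be recovered from the memory states at its ends and the output written in between. The logarithm in our threshold has the same origin as the one for many simultaneous equality tests in one-way communication \cite{MWY13}, but we give a direct proof.

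\section{Preliminaries}

All logarithms have base $2$. We fix an alphabet $\Sigma$ of size $\sigma$, a symbol $\Box\in\Sigma$ and an order $k\ge0$. Constants may depend on $\Sigma$ and $k$. We use basic properties of Shannon entropy and mutual information, Kraft's inequality and arithmetic coding \cite{CT06}. We also need Hoeffding's inequality \cite{Hoeffding63}: a sum of $g$ independent random variables with values in $[0,A]$ deviates from its mean by more than $\eta g$ with probability at most $2\exp(-2\eta^2g/A^2)$.

\subsection{Trees and documents}\label{sec-documents}

Trees are ordered, unranked and labeled with symbols from $\Sigma$. We write $a(t_1\cdots t_d)$ for the tree with root label $a$ and direct subtrees $t_1,\dots,t_d$. A node $v$ has label $\ell(v)$ and $\deg(v)$ children. The size $|t|$ is the number of nodes, and the root has depth $0$. A tree is \emph{unlabeled} if all its labels are $\Box$. The \emph{first-child next-sibling encoding} maps the empty forest to the leaf $\Box$, and a forest $a(f)f'$ to the binary tree $\fcns(a(f)f')=a(\fcns(f),\fcns(f'))$.

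Let $\Delta=\Sigma\cup\{\cl\}$ for a new symbol $\cl$. The \emph{document} of a tree is the word
\[
\doc(a(t_1\cdots t_d))=a\,\doc(t_1)\cdots\doc(t_d)\,\cl\ \in\Delta^* .
\]
Every node contributes an \emph{opening} and a \emph{closing} position, which we call \emph{partners}. The depth of a position is the depth of its node. The \emph{stack} at position $i$ consists of the opening positions before $i$ whose partners are not before $i$. From bottom to top, they have depths $0,1,2,\dots$.

By a factor of a document we mean a particular occurrence. A position of a factor $u$ is \emph{unmatched in $u$} if its partner lies outside $u$. This can be read off the word $u$. If $u$ has $e$ unmatched closing positions, then their partners are the top $e$ entries of the stack at the first position of $u$.

List the nodes of $\fcns(t)$ in preorder, writing the label for an inner node and $\cl$ for a leaf. By induction on forests, the result is $\doc(t)\,\cl$. We may therefore identify the positions of $\doc(t)$ with the nodes of $\fcns(t)$ other than the last leaf. An opening position $i$ with partner $j$ then has left child $i+1$ and right child $j+1$.

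\subsection{Streaming encoders}

Throughout, $n$, $D$ and $\delta$ are parameters with
\begin{equation}\label{eq-range}
\log^3n\le D\le n,\qquad 0\le\delta\le 1/3,\qquad\text{and}\qquad \kappa=\min\{D,\log(n/\delta)\},
\end{equation}
where $\kappa=D$ for $\delta=0$. They are known to the encoder and the decoder. ``For large $n$'' means for all $n$ above a bound that does not depend on $D$ and $\delta$.

A \emph{$p$-pass encoder with memory $s\ge1$} has at most $2^s$ memory states, reads $\doc(t)$ from left to right $p$ times, and appends bits to a write-only output. It \emph{achieves the bound $F(t)$ with error $\delta$} if there is a decoder such that the following holds for every tree $t$ of size $n$ and depth at most $D$: with probability at least $1-\delta$, the output has at most $F(t)$ bits and is decoded to $t$. The memory of the decoder is not restricted.

Our lower bounds hold in a generous version of this model. In each step, the new state and the output may be arbitrary functions of the old state, the input symbol, the position, the number of the pass, and a random string that costs no memory and is known to the decoder. In our upper bounds all working memory is counted, including stored random bits, and the decoder shares no randomness with the encoder.

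\section{Empirical entropy for trees}

\subsection{The four entropy bounds}

For maps $\varphi,\psi$ on a finite set $V$ let
\[
H_V(\varphi\mid\psi)=\sum_{v\in V}\log\frac{|\{u\in V\mid\psi(u)=\psi(v)\}|}{|\{u\in V\mid\psi(u)=\psi(v),\ \varphi(u)=\varphi(v)\}|}.
\]
This is $|V|$ times the conditional Shannon entropy of $\varphi(v)$ given $\psi(v)$ for a uniformly random $v\in V$. We omit $\psi$ if it is constant.

Let $V$ be the node set of $t$. The \emph{$k$-label-history} $h_k^\ell(v)\in\Sigma^k$ lists the labels of the $k$ nearest proper ancestors of $v$ from top to bottom, padded on the left with $\Box$. Then
\begin{align*}
H_k^\ell(t)&=H_V(\ell\mid h_k^\ell), & H_k^{\deg,\ell}(t)&=H_V(\ell\mid h_k^\ell,\deg),\\
H^{\deg}(t)&=H_V(\deg), & H_k^{\ell,\deg}(t)&=H_V(\deg\mid h_k^\ell,\ell).
\end{align*}
Let $V'$ be the node set of $\fcns(t)$. The \emph{$k$-history} $h_k(v)\in(\Sigma\{0,1\})^k$ of $v\in V'$ describes the last $k$ edges on the path from the root to $v$. Each edge is given by the label of its upper node and its direction ($0$ for left, $1$ for right), and short histories are padded on the left with $\Box0$. The label-shape entropy is $H_k(t)=H_{V'}(\ell,\deg\mid h_k)$, where labels and degrees are taken in $\fcns(t)$. It is non-increasing in $k$.

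We write $H_k^*(t)$ for the minimum of the four bounds \eqref{eq-four}. By \cite[Lemma~2 and Theorem~5]{HLS20},
\begin{equation}\label{eq-chain}
H_k^\ell+H_k^{\ell,\deg}\ \le\ H^{\deg}+H_k^{\deg,\ell}\ \le\ H^{\deg}+H_k^\ell ,
\end{equation}
so the minimum is attained by one of the first two bounds in \eqref{eq-four}.

\subsection{Finite-state sources}

We treat all four bounds together by a finite-state version of the tree processes from \cite{HLS19}. A \emph{source} consists of a finite set $Q$, maps $\tau_0,\tau_1\colon Q\times\Sigma\to Q$, and for every $q\in Q$ a distribution $P_q$ on $\Delta$ with positive rational values. A \emph{run} on a document $w=w_1\cdots w_{2n}$ is a sequence of states $q_1,\dots,q_{2n}$ such that for every opening position $i$ with partner $j$,
\[
q_{i+1}=\tau_0(q_i,w_i),\qquad\text{and}\qquad q_{j+1}=\tau_1(q_i,w_i)\ \text{ if } j<2n .
\]
The first state is arbitrary and determines the run. Given a run, the \emph{cost} of a factor $u$ is the sum of $-\log P_{q_i}(w_i)$ over its positions $i$.

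\begin{lemma}\label{lem-source}
For every $\epsilon>0$ there is a source such that the document $w$ of every tree $t$ has a run with $\cost(w)\le H_k^*(t)+\epsilon|t|$.
\end{lemma}

\begin{proof}
Let $n=|t|$. We first allow real, possibly vanishing, probabilities that depend on $t$. Quotients with denominator $0$ below do not affect the cost and may be chosen arbitrarily.

For $H_k$ let $Q=(\Sigma\{0,1\})^k$, let $\tau_i(z,a)$ be the suffix of $zai$ of length $2k$, and let $q_1=(\Box0)^k$. By Section~\ref{sec-documents}, the state of a position is its $k$-history. Let $P_z$ be the empirical distribution of the symbols in $\Delta$ that stand for the nodes of $\fcns(t)$ with $k$-history $z$. Then $\cost(w)$ is the sum defining $H_k(t)$ without the term of the last leaf.

For $H_k^\ell+H_k^{\ell,\deg}$ choose an integer $J\ge2$ with $(2+\log J)/J\le\epsilon/2$. Let $n_z$, $n_{z,a}$ and $n_{z,a,i}$ count the nodes with $k$-label-history $z$, those among them with label $a$, and those among the latter with degree $i$. We use a start state $\ast$ and states $(z,a,j)\in\Sigma^k\times\Sigma\times\{0,\dots,J\}$. Such a state says that the node on top of the stack has $k$-label-history $z$, label $a$ and $j$ completed children, where we stop counting at $J$. With $z'$ the suffix of $za$ of length $k$, put
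\[
\tau_0((z,a,j),a')=(z',a',0),\qquad \tau_1((z,a,j),a')=(z,a,\min\{j+1,J\}),
\]
and $\tau_0(\ast,a')=(\Box^k,a',0)$, $\tau_1(\ast,a')=\ast$. In state $(z,a,j)$ the symbol $\cl$ gets probability
\[
\rho=\frac{n_{z,a,j}}{\sum_{i\ge j}n_{z,a,i}}\ \text{ if } j<J,\qquad\qquad \rho=\frac1J\ \text{ if } j=J,
\]
and $a'\in\Sigma$ gets probability $(1-\rho)\,n_{z',a'}/n_{z'}$. In state $\ast$, the label $a'$ gets probability $n_{\Box^k,a'}/n_{\Box^k}$.

The factors of the form $n_{z',a'}/n_{z'}$ contribute exactly $H_k^\ell(t)$ to the cost. For a node counted by $n_{z,a,i}$, the product of its factors $1-\rho$ and $\rho$ telescopes. It equals $n_{z,a,i}/n_{z,a}$ if $i<J$, and otherwise it is at least $(n_{z,a,i}/n_{z,a})(1-1/J)^i/J$. The degrees sum to less than $n$, at most $n/J$ of them are at least $J$, and $-\log(1-1/J)\le2/J$. Hence
\[
\cost(w)\le H_k^\ell(t)+H_k^{\ell,\deg}(t)+\epsilon n/2 .
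\]

Finally, replace every distribution $P$ by the one proportional to $\lfloor KP(\cdot)\rfloor+1$, for an integer $K$. No probability shrinks by more than the factor $1+|\Delta|/K$. For a large constant $K$ the cost therefore grows by at most $\epsilon n/2$. Only finitely many sources arise in this way, and by \eqref{eq-chain} their disjoint union has the required property.
\qed
\end{proof}

\section{Upper bounds for streaming encoders}

Fix a source and a run on a document $w$. Suppose that we know the length of a factor $u$, its first state, and the list of the states that follow its unmatched closing positions. Then each state within $u$ is determined by the preceding symbols of $u$. So these data define a distribution on $\Delta^{|u|}$, where we use a fixed default state whenever the list is exhausted. The associated \emph{arithmetic code} is prefix-free and spends at most $\cost(u)+2$ bits on $u$. It can be computed and decoded in polynomial time with $\OO(|u|)$ bits of memory.

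The difficulty is that the list depends on the stack, which the encoder cannot store.

\subsection{Encoders with constant memory}

Let $b\ge2$. Cut $w$ into $N=\lceil2n/b\rceil$ \emph{blocks} of length $b$, of which the last may be shorter. The \emph{record} of an opening position is the suffix of its block that starts there. A \emph{piece} is a non-empty factor $u$ of length at most $b$ such that the partners $i_1>\dots>i_e$ of its unmatched closing positions lie before the block in which $u$ starts. Every block is a piece. Let $W(u)$ be the list of the records of $i_1,\dots,i_e$. For fixed $b$ there are only finitely many such lists.

\begin{lemma}\label{lem-codes}
For every source and every $b\ge2$ there are prefix codes $C$ and $C_W$ (one for each list $W$) for the non-empty words over $\Delta$ of length at most $b$ with the following property. For every run on a document $w$ and every family of at most $N$ disjoint pieces $u$,
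\begin{enumerate}[(i)]
\item $\sum_u|C_{W(u)}(u)|\le\sum_u\cost(u)+\OO(N\log b)$ and
\item $\sum_u|C(u)|\le2\cost(w)+\OO(N\log b)$.
\end{enumerate}
The hidden constants depend only on the source.
\end{lemma}

\begin{proof}
For a piece $u$, partition $i_1,\dots,i_e$ into \emph{groups} according to their blocks. The \emph{span} of a group is the factor from its first position $i$ to its last position $i'$. Since $i$ is still on the stack when $u$ starts, the span has no unmatched closing position. An opening position that is unmatched in the span belongs to the node of $i'$ or to one of its ancestors. It is therefore on that stack as well, at or above $i$. So the unmatched opening positions of the span are exactly the members of the group. Consequently, the span and the state $q_i$ determine the states at all members, and hence the states that follow their partners in $u$.

We describe $u$ by its length, its first state and the number of its groups, then the length, the first state and the content of every span, and finally the arithmetic code of $u$. For $C_W$, the content of a span is given by the index of a record in $W$ of which it is a prefix. For $C$, it is given by its own arithmetic code. All numbers and states occupy fields of a fixed width $\OO(\log b)$.

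In both cases the bit strings of this format form a prefix-free set, whether or not they come from a run. Each of them describes one word, and every word has a description with no groups. The codeword of $u$ is a shortest description of $u$. It now suffices to show that the spans of all groups of the family are disjoint, and that there are at most $2N$ groups.

If two spans overlapped, then the first position $j$ of one would lie in the other. Since $j$ is unmatched in its block, it would be unmatched in both spans and belong to both groups. This is impossible, because its partner lies in only one piece.

The groups are counted like Jacobson's pioneers \cite{Jacobson89}. Consider a group of $u$ with first position $i$. If $i=i_e$, we charge the group to $u$. Otherwise the stack entry directly below $i$ lies in an earlier block. Then $i$ is the first opening position that is unmatched in its block, and we charge the group to this block. No piece and no block is charged twice.
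\qed
\end{proof}

\begin{theorem}\label{thm-two}
For every $\epsilon>0$ there is a deterministic one-pass encoder with constant memory that achieves $2H_k^*(t)+\epsilon n$ for large $n$, whatever the depth of $t$.
\end{theorem}

\begin{proof}
Take the source from Lemma~\ref{lem-source} for $\epsilon/4$ and write $C(u)$ for every block $u$. By Lemma~\ref{lem-codes}(ii), the output has at most $2H_k^*(t)+\epsilon n/2+\OO(N\log b)$ bits. Choose the constant $b$ large enough.
\qed
\end{proof}

\subsection{Encoders that sample the stack}

The decoder can keep the whole stack and thus knows the lists $W(u)$. It is then enough to send hash values of the pieces. The encoder only has to find out how long these values must be, and for this a sample of the stack suffices. In order to decode efficiently, we spread the pieces randomly over small classes, as is done with adversarial errors in \cite{Smith07}.

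\begin{theorem}\label{thm-one}
Let $\epsilon>0$. For large $n$ and all $D,\delta$ as in \eqref{eq-range}, there is a one-pass encoder with memory $\OO(\sqrt{D\kappa})$ that achieves $H_k^*(t)+\epsilon n$ with error $\delta$. The hidden constant depends only on $\Sigma$, $k$ and $\epsilon$. The encoder runs in polynomial time, and so does the decoder if $\delta\ge n^{-\OO(1)}$.
\end{theorem}

\begin{proof}
Take the source from Lemma~\ref{lem-source} for $\epsilon/4$. Costs refer to the run given by that lemma. Let $b$ be a power of two that is so large that the terms $\OO(N\log b)$ below, whose constants depend only on the source, add up to at most $\epsilon n/4$. Let $A$ be the maximal length of a codeword in the codes $C_W$, and let $\eta=\epsilon/100$. For $\delta>0$ let $g=\lceil K\log(n/\delta)\rceil$, where the constant $K\ge1$ is so large that
\begin{equation}\label{eq-g}
3n\left(2\exp(-2\eta^2g/A^2)+2^{-\eta g}\right)\le\delta .
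\end{equation}
Let $\gamma\in(0,1)$ be a small constant, which is chosen last.

If $\delta=0$ or $g>\gamma D$, then $\sqrt{D\kappa}=\Theta(D)$. In this case the encoder keeps the records of all stack entries and writes $C_{W(u)}(u)$ for every block $u$. The claim follows from Lemma~\ref{lem-codes}(i).

So let $g\le\gamma D$, which implies $g=\Theta(\kappa)$. Let $M$ be the least power of two with $M\ge b\sqrt{D/g}$, and let $L=gM$. Then $b$ divides $L$, and
\[
b\sqrt{Dg}\le L\le2b\sqrt{Dg}\le 2b\sqrt\gamma\, n .
\]
The encoder buffers the input in \emph{superblocks} of length $L$, of which the last may be shorter. For small $\gamma$ there are at most $3n/L$ of them.

\smallskip\noindent\emph{Random choices.}
Choose $\rho_0,\dots,\rho_{g-1}\in\{0,\dots,M-1\}$ independently and uniformly. The \emph{classes}
\[
R_j=\{\,iM+((j+\rho_i)\bmod M)\mid 0\le i<g\,\}\qquad(0\le j<M)
\]
partition $\{0,\dots,L-1\}$. Fix an injective representation of the lists of at most $g$ words of length at most $b$ by vectors over $\mathbb F_2$ of a common length $\OO(g)$. Choose a uniformly random Toeplitz matrix $\mathsf T$ with $Ag+\lceil3\eta g\rceil$ rows that acts on these vectors. It is specified by $\OO(g)$ bits, and $\mathsf Tx$ is uniformly distributed for every $x\ne0$. The random choices take $\OO(L)$ bits in total. They are stored, and they are written at the beginning of the output.

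\smallskip\noindent\emph{The sample.}
Between superblocks, the encoder keeps the height of the stack. It also keeps the records of those stack entries whose depth $d$ satisfies $(d+i)\bmod L\in R_0$ for some $0\le i<b$. The records are stored in the order of their depths, so the depths themselves need no space. Their number is at most $bg\lceil(D+1)/L\rceil=\OO(\sqrt{Dg})$, and each has constant size. The records of new stack entries are read off the current superblock.

\smallskip\noindent\emph{Encoding a superblock $S$.}
Call a closing position \emph{external} if it is unmatched in $S$. Factorize $S$ from left to right into pairs $uv$. Here $u$ is the longest prefix of the remaining word that has length at most $b$ and is empty or ends at an external position. The factor $v$ extends up to and including the next external position, or to the end of $S$ if there is none. Every pair except the last has length greater than $b$. So there are at most $N$ pairs in the whole document.

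Both $u$ and $v$ start at the beginning of $S$ or right after an external position. Their unmatched closing positions are therefore exactly their external positions. Thus $u$ is empty or a piece, and the states within $v$ depend only on $v$ and its first state.

For every pair the encoder writes a header. It consists of a bit that marks the last pair, the number of external positions in $u$, the length of $v$ in a self-delimiting code of length $\OO(\log(|v|+2))$, a state, and the arithmetic code of $v$ for this first state. The encoder picks the state that gives the shortest code. By concavity of the logarithm, all headers together have at most $\sum_v\cost(v)+\OO(N\log b)$ bits.

The \emph{address} of a non-empty $u$ is the depth of its first external position, modulo $L$. The external positions of $S$ have at most $L$ consecutive depths, so the addresses within $S$ are distinct. Let $U_j$ be the list of the pieces with address in $R_j$, and let
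\[
\omega_j=\sum_{u\text{ in }U_j}|C_{W(u)}(u)| .
\]
The sample contains $W(u)$ for every $u$ in $U_0$, so the encoder can compute $\omega_0$. It writes $\omega_0$ and then, for every $j$, the first $\omega_0+\lceil3\eta g\rceil$ bits of $\mathsf TU_j$. All this takes polynomial time and $\OO(\sqrt{Dg})$ bits of memory.

\smallskip\noindent\emph{Decoding.}
From the earlier superblocks and the headers, the decoder obtains all factors $v$, and for every non-empty $u$ its address and $W(u)$. A \emph{candidate} for $U_j$ is a list with the right number of words whose codewords, in the respective codes $C_{W(u)}$, have total length at most $\omega_0+2\eta g$. The decoder searches for a candidate with the transmitted hash value. This takes time $2^{\OO(g)}$ per class.

\smallskip\noindent\emph{Analysis.}
Each $\omega_j$ is a sum of $g$ independent random variables with values in $[0,A]$, one for each $\rho_i$. Its mean is $\bar\omega=\frac1M\sum_u|C_{W(u)}(u)|$, where $u$ ranges over the pieces of $S$. So $|\omega_j-\bar\omega|>\eta g$ has probability at most $2\exp(-2\eta^2g/A^2)$.

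Now consider the candidates defined by the true lists $W(u)$. They do not depend on $\mathsf T$, and by Kraft's inequality there are at most $2^{\omega_0+2\eta g}$ of them. So the probability that a candidate other than $U_j$ has the same hash value as $U_j$ is at most $2^{-\eta g}$.

There are at most $3n/g$ pairs of a superblock and a class. By \eqref{eq-g}, with probability at least $1-\delta$ none of these events occurs. In that case $\omega_j\le\omega_0+2\eta g$ holds throughout, so $U_j$ is the only candidate with the right hash value. By induction, all superblocks are decoded correctly. Moreover, the hash values of $S$ have total length at most
\[
M(\bar\omega+4\eta g+1)=\sum_u|C_{W(u)}(u)|+4\eta L+M .
\]
We sum over the superblocks, apply Lemma~\ref{lem-codes}(i), and add the headers, the numbers $\omega_0$ and the random choices. The output has at most
\[
\cost(w)+\OO(N\log b)+12\eta n+\OO\!\left(\frac{n\log g}{g}\right)+\OO(L)
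\]
bits. The fourth term is $o(n)$ because $g\ge\log n$, and the last term is at most $\epsilon n/4$ if $\gamma$ is small. Hence the total is at most $H_k^*(t)+\epsilon n$.
\qed
\end{proof}

\section{Lower bounds for streaming encoders}

In this section $H$ is one of the four bounds \eqref{eq-four}. If $H=H_k$, we assume $k\ge2$ and $\sigma\ge3$. For the other three bounds, $k$ and $\sigma$ are arbitrary.

\subsection{The hard trees}

A \emph{pattern} consists of an alphabet $\Gamma$ with $|\Gamma|\ge2$ and two injective maps $\alpha,\bar\alpha\colon\Gamma\to\Delta^\mu$, for some $\mu\ge1$, such that $\alpha(x)\doc(t)\,\bar\alpha(y)$ is the document of a tree for all $x,y\in\Gamma$ and all trees $t$. For $x,y\in\Gamma^m$, the \emph{gadget} $t_{x,y}$ is the tree of size $\mu m+1$ with the document
\[
\underbrace{\alpha(x_1)\cdots\alpha(x_m)}_{\text{left half}}\ \Box\,\cl\ \underbrace{\bar\alpha(y_m)\cdots\bar\alpha(y_1)}_{\text{right half}} .
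\]
For $x=x^1\cdots x^G$ and $y=y^1\cdots y^G$ with $x^i,y^i\in\Gamma^m$ and $G\ge1$ let
\[
T_{x,y}=\Box(\,t_{x^1,y^1}\cdots t_{x^G,y^G}\,\Box\cdots\Box\,),
\]
where the leaves at the end pad the size to $n$. If $x$ and $y$ almost agree, the tree entropies charge for only one of them:

\begin{lemma}\label{lem-hard}
For every $\eta>0$ there are a pattern and a number $\theta\in(0,1/4]$ such that
\[
H(T_{x,y})\le(1+\eta)\,Gm\log|\Gamma|
\]
whenever $m\ge1/\theta$, there are at most $\theta n$ padding leaves, and $x$ and $y$ differ in at most $\theta Gm$ places.
\end{lemma}

\begin{proof}
In both cases below we first fix the pattern, and $o(1)$ refers to $\theta\to0$. The assumptions imply $n=(1+o(1))\mu Gm$ and $n\ge1/\theta$.

Suppose that $H\ne H_k$. Let $\Gamma$ be the set of all permutations $\pi=(\pi_1,\dots,\pi_d)$ of $0,\dots,d-1$, and let
\[
\alpha(\pi)=\Box(\Box\cl)^{\pi_1}\cdots\Box(\Box\cl)^{\pi_d},\qquad
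\bar\alpha(\pi)=(\Box\cl)^{d-1-\pi_d}\,\cl\cdots(\Box\cl)^{d-1-\pi_1}\,\cl .
\]
This is a pattern with $\mu=d^2$. The trees are unlabeled, so $H=H^{\deg}$ on them. The words $\alpha(\pi)$ and $\bar\alpha(\pi')$ together describe a path of $d$ nodes. Its $i$-th node has $\pi_i$ leaves to the left of the path and $d-1-\pi'_i$ leaves to the right. So it has degree at most $2d-1$, and degree exactly $d$ if $\pi=\pi'$.

As $\theta\to0$, the distribution of the degrees of the non-root nodes, which lives on $\{0,\dots,2d-1\}$, therefore tends to the one with mass $1/d$ on $d$ and mass $1-1/d$ on $0$. The entropy of the latter is at most $\log(\mathrm{e}d)/d$. The root adds $\OO(\log n)$ to $H^{\deg}$. By continuity of entropy,
\[
H(T_{x,y})\le(1+o(1))\,Gm\,d\log(\mathrm{e}d).
\]
Since $\log|\Gamma|\ge d\log(d/\mathrm{e})$, it suffices to fix $d$ with $\log(\mathrm{e}d)<(1+\eta)\log(d/\mathrm{e})$.

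Now let $H=H_k$. Let $\Gamma$ consist of two labels, let $a$ be a third label, and put $\alpha(x)=a\,x\,\cl$ and $\bar\alpha(y)=y\,\cl\,\cl$. A gadget is a path of $a$-nodes, of which the $i$-th has a leaf $x_i$ on its left and a leaf $y_i$ on its right. For $1<i<m$, the six positions of $\alpha(x_i)$ and $\bar\alpha(y_i)$ have the following $2$-histories:
\[
\begin{array}{l@{\quad}|@{\quad}c@{\quad}c@{\quad}c@{\quad}|@{\quad}c@{\quad}c@{\quad}c}
\text{symbol}&a&x_i&\cl&y_i&\cl&\cl\\ \hline
\text{history}&a0x_{i-1}1&x_{i-1}1a0&a0x_i0&x_i1a1&a1y_i0&a1y_i1
\end{array}
\]
Histories in different columns are different, because $a\notin\Gamma$. Restrict attention to the indices with $1<i<m$ and $x_i=y_i$, in all gadgets. Then the history determines the symbol, except in the second column, where there are two possibilities. The conditional entropy of these nodes is thus at most $Gm$. They make up all but an $o(1)$ fraction of $\fcns(T_{x,y})$. By uniform continuity of conditional entropy on a fixed finite set, $H_k(T_{x,y})\le H_2(T_{x,y})\le(1+o(1))Gm$.
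\qed
\end{proof}

\subsection{Short segments}

We will let $y$ be a copy of $x$ in which a few long segments are replaced by independent ones. To beat the factor $2$, an encoder must save bits on many segments. But it must not save bits on a replaced segment, and with little memory it cannot tell the two kinds apart.

Fix $\lambda$ with $1\le\lambda<2$ and choose $\eta\in(0,1/2)$ with
\[
\lambda(1+\eta)+\eta<2(1-\eta)(1-2\eta).
\]
Take the pattern and the number $\theta$ from Lemma~\ref{lem-hard}, and let $\beta=\theta/10$. These are constants from now on, and $n$ is large. For an integer $r$ with $1\le r\le2\sqrt D$ put
\[
L=\left\lfloor\frac{\theta D}{2\mu r}\right\rfloor,\quad m=rL,\quad G=\left\lfloor\frac{n-1}{\mu m+1}\right\rfloor,\quad l=L\log|\Gamma|,\quad B=Grl .
\]
Then $l=\Theta(D/r)$, $m\ge1/\theta$ and $\mu m+1\le\theta D$. So $T_{x,y}$ has depth at most $D$ and at most $\theta n$ padding leaves. Moreover, $G\ge n/D$ and $n\le2\mu Gm\le2\mu B$. If $c\le\eta/(2\mu)$ and $x,y$ differ in at most $\theta Gm$ places, then Lemma~\ref{lem-hard} gives
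\begin{equation}\label{eq-budget}
\lambda H(T_{x,y})+cn<2(1-\eta)(1-2\eta)B .
\end{equation}

We also need a counting fact. Let $K=1/(1-2^{-\eta})$. The sum of $2^{-(1+\eta)|u|}$ over all bit strings $u$ equals $K$. Hence, for all $q$ and $l'$, the number of $q$-tuples of bit strings of total length at most $(1-\eta)l'$ is at most
\begin{equation}\label{eq-tuples}
K^q\,2^{(1-\eta^2)l'} .
\end{equation}

The random input $T_{X,Y}$ is defined as follows. Let $X=X_1\cdots X_{Gr}$ with independent and uniform $X_j\in\Gamma^L$. Put every index $j$ into a set $Z$ independently with probability $\beta$. Let $Y=Y_1\cdots Y_{Gr}$, where $Y_j=X_j$ for $j\notin Z$, and $Y_j$ is a new uniform element of $\Gamma^L$ for $j\in Z$. The joint distribution is symmetric in $X$ and $Y$, and each of $X$ and $Y$ on its own is independent of $Z$.

The words $X_j$ and $Y_j$ give rise to two factors of the document, at fixed positions. We call them the left and the right \emph{segment} with index $j$. Every half of a gadget consists of $r$ segments. Given an encoder, we call a segment \emph{short} if at most $(1-\eta)l$ bits are written while it is read, summed over all passes. A half is \emph{marked} if at least $\eta r$ of its segments are short. A \emph{mistake} is a short segment whose index lies in $Z$.

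\begin{lemma}\label{lem-short}
There is a constant $c_0\in(0,1)$ with the following property for large $n$. Suppose that a $p$-pass encoder with memory $s$, where $ps\le c_0D/r$, achieves $\lambda H(t)+c_0n$ with error $\delta$. Then its random string can be fixed such that on the input $T_{X,Y}$:
\begin{enumerate}[(i)]
\item a mistake occurs with probability at most $\delta+2Gr\,2^{-c_0D/r}$, and
\item with probability at least $1/2$, there is no mistake and at least $2\eta G$ halves are marked.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that the encoder \emph{succeeds} if its output meets the length bound and is decoded correctly. By averaging, we can fix the random string such that it succeeds on $T_{X,Y}$ with probability at least $1-\delta$.

Consider one segment, with index $j$. Condition on $Z$, where $j\in Z$, and on all other segments. The content of our segment is then uniformly distributed over $2^l$ values. The entire output is determined by the $p$ strings written on the segment and the $p$ states in which the encoder leaves it. So different values on which the encoder succeeds give different such data. By \eqref{eq-tuples}, the probability that the encoder succeeds and the segment is short is at most $2^{ps}K^p2^{-\eta^2l}$. Since $l=\Theta(D/r)$ and $s\ge1$, this is at most $2^{-c_0D/r}$ if $c_0$ is small. Hence success together with a mistake has probability at most $2Gr\,2^{-c_0D/r}$, which proves (i). This quantity tends to $0$, because $Gr\le n$ and $D/r\ge\frac12\log^{3/2}n$.

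By Markov's inequality, $|Z|>\theta Gr$ has probability at most $1/10$. So with probability at least $2/3-1/10-o(1)\ge1/2$, the encoder succeeds, there is no mistake, and $|Z|\le\theta Gr$. Suppose that in this situation fewer than $2\eta G$ of the $2G$ halves are marked. Then fewer than $4\eta Gr$ of the $2Gr$ segments are short, and the output has more than $2(1-2\eta)Gr(1-\eta)l$ bits. For $c_0\le\eta/(2\mu)$ this contradicts \eqref{eq-budget}.
\qed
\end{proof}

\subsection{One pass}

The next lemma concerns a single gadget. It says that a choice of many indices outside $Z$ that is based on a short message cannot be very reliable.

\begin{lemma}\label{lem-switch}
Let $X,Y,Z$ be distributed as above, but with index set $\{1,\dots,r\}$. Let $\Pi$ be a function of $X$ with at most $2^s$ values, and let $S\subseteq\{1,\dots,r\}$ be a function of $(Y,\Pi)$. Then
\[
\Pr[S\cap Z\ne\emptyset]\ \ge\ \phi\cdot\Bigl(\Pr[\,|S|\ge\eta r\text{ and }S\cap Z=\emptyset\,]-\frac\eta4\Bigr),
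\]
where $\phi=\beta\eta r\,2^{-4(s/(\beta r)+1)/\eta^2}$.
\end{lemma}

\begin{proof}
For a set $z$ of indices let $X_{-z}=(X_j)_{j\notin z}$ and
\[
f_z(y,\pi)=\Pr[\Pi=\pi\mid X_{-z}=y_{-z}].
\]
Given $Z=z$ and $Y=y$, the word $X$ is uniform subject to $X_{-z}=y_{-z}$. Thus
\begin{equation}\label{eq-weight}
\Pr[Z=z,\,Y=y,\,\Pi=\pi]=\beta^{|z|}(1-\beta)^{r-|z|}\,2^{-rl}f_z(y,\pi).
\end{equation}
For $j\notin Z$ define
\[
\Lambda_j=\log\frac{f_Z(Y,\Pi)}{f_{Z\cup\{j\}}(Y,\Pi)} .
\]
With probability one, numerator and denominator are positive. If $Z=z$, then $Y_{-z}=X_{-z}$. Since $X$ is independent of $Z$, it follows that for $j\notin z$
\[
\Ex[\Lambda_j\mid Z=z]=I(X_j;\Pi\mid X_{-(z\cup\{j\})}).
\]
We substitute $z'=z\cup\{j\}$ and obtain
\[
\Ex\sum_{j\notin Z}\Lambda_j=\frac{1-\beta}{\beta}\sum_{z'}\Pr[Z=z']\sum_{j\in z'}I(X_j;\Pi\mid X_{-z'})\le\frac s\beta .
\]
Here we used that the $X_j$ are independent, so that the inner sum is at most $I((X_j)_{j\in z'};\Pi\mid X_{-z'})\le s$. By \eqref{eq-weight} we also have $\Ex[2^{-\Lambda_j}\mid Z=z]\le1$ for $j\notin z$. Since $\max\{\Lambda,0\}\le\Lambda+2^{-\Lambda}$ for all real $\Lambda$, the sum $\sum_{j\notin Z}\max\{\Lambda_j,0\}$ has expectation at most $s/\beta+r$.

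Call a triple $(z,y,\pi)$ of positive probability \emph{good} if $|S|\ge\eta r$, $S\cap z=\emptyset$, and this sum is at most $4(s/\beta+r)/\eta$. By Markov's inequality, the total probability of the good triples is at least the bracket in the statement of the lemma. For a good triple, convexity yields
\[
\sum_{j\in S}2^{-\Lambda_j}\ \ge\ |S|\,2^{-\sum_{j\in S}\Lambda_j/|S|}\ \ge\ \eta r\,2^{-4(s/(\beta r)+1)/\eta^2}=\frac\phi\beta .
\]
Map a good triple and an index $j\in S$ to the triple $(z\cup\{j\},y,\pi)$. The set $S$ does not change, and it meets $z\cup\{j\}$ exactly in $j$. So the map is injective, and all its images belong to the event $S\cap Z\ne\emptyset$. By \eqref{eq-weight}, it multiplies the probability by $\frac\beta{1-\beta}2^{-\Lambda_j}\ge\beta\,2^{-\Lambda_j}$. Summing over $j\in S$ and over all good triples proves the lemma.
\qed
\end{proof}

\begin{theorem}\label{thm-onepass}
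Let $H$ be one of the bounds \eqref{eq-four}, with $k\ge2$ and $\sigma\ge3$ if $H=H_k$. For every $\lambda<2$ there is $c>0$ such that for large $n$ and all $D,\delta$ as in \eqref{eq-range}, no one-pass encoder with memory $s\le c\sqrt{D\kappa}$ achieves $\lambda H(t)+cn$ with error $\delta$.
\end{theorem}

\begin{proof}
We may assume $\lambda\ge1$. Suppose that there is such an encoder, and let $r=\lceil\sqrt{D/\kappa}\,\rceil$. Then
\[
s/r\le c\kappa\qquad\text{and}\qquad D/r\ge\tfrac12\sqrt{D\kappa}\ge\kappa/2 .
\]
For $c\le c_0/2$ we can fix the random string according to Lemma~\ref{lem-short}.

Let $E_i$ be the event that there is no mistake in the first $i-1$ gadgets. Condition on the parts of $X$, $Y$ and $Z$ that belong to these gadgets. This determines whether $E_i$ holds, and it determines the state in which the encoder enters the $i$-th gadget. Lemma~\ref{lem-switch} now applies to each half of that gadget, where $S$ is the set of indices of its short segments. For the right half, $\Pi$ is the state at the end of the left half. For the left half we exchange $X$ and $Y$ and let $\Pi$ be constant. Averaging over the conditions that satisfy $E_i$, we get for each half $h$ of the $i$-th gadget
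\begin{multline*}
\Pr[E_i,\ h\text{ contains a mistake}]\\
\ge\phi\cdot\Bigl(\Pr[E_i,\ h\text{ is marked and contains no mistake}]-\frac\eta4\Bigr).
\end{multline*}
We sum over all $2G$ halves. On the left, only the first gadget with a mistake is counted, and it is counted at most twice. On the right, the probabilities add up to at least $\eta G$ by Lemma~\ref{lem-short}(ii). So a mistake occurs with probability at least $\phi\eta G/4$. Comparing this with Lemma~\ref{lem-short}(i) and dividing by $Gr$ gives
\begin{equation}\label{eq-final}
\frac\delta{Gr}+2^{-c_0\kappa/2}\ \ge\ \frac{\beta\eta^2}4\,2^{-4/\eta^2}\cdot2^{-4c\kappa/(\beta\eta^2)} .
\end{equation}
We have $Gr\ge n/\sqrt{D\kappa}\ge\sqrt{n/\kappa}$ and $\delta/n\le2^{-\kappa}$. Hence
\[
\frac{\delta}{Gr}\le\sqrt{\kappa\delta/n}\le\sqrt\kappa\,2^{-\kappa/2}.
\]
Choose $c$ such that $4c/(\beta\eta^2)<c_0/2$. Since $\kappa\ge\log n$, inequality \eqref{eq-final} fails for large $n$.
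\qed
\end{proof}

Theorems~\ref{thm-one} and~\ref{thm-onepass} match up to a constant factor in the whole range \eqref{eq-range}. For trees of unrestricted depth, the threshold is $\Theta(n)$ for deterministic encoders and $\Theta(\sqrt{n\log n})$ for error $1/3$.

\subsection{Several passes}

Additional passes allow the encoder to collect statistics before it writes anything. This helps little.

\begin{theorem}\label{thm-multipass}
Let $H$ be as in Theorem~\ref{thm-onepass}. For every $\lambda<2$ there is $c>0$ such that the following holds for large $n$ and $\log^3n\le D\le n$. If a $p$-pass encoder with memory $s$ achieves $\lambda H(t)+cn$
\begin{enumerate}[(i)]
\item with error $1/3$, then $ps>c\sqrt D$;
\item with error $0$, then $ps>cD$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again let $\lambda\ge1$. For (i), suppose that $ps\le c\sqrt D$ and let $r=\lceil\sqrt D\,\rceil$. For $c\le c_0/2$ we can apply Lemma~\ref{lem-short}. So with probability at least $1/2$, on one of the two sides (left or right) there are at least $\eta^2Gr$ short segments, and none of them has its index in $Z$.

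The set of indices of the short right segments is determined by $Y$ and the $pG$ states in which the encoder enters the right halves. For fixed $Y$ there are thus at most $2^{psG}$ possible sets. Since $Z$ is independent of $Y$, the probability that one of them has at least $\eta^2Gr$ elements and avoids $Z$ is at most
\[
2^{psG}(1-\beta)^{\eta^2Gr}\le2^{(c-\beta\eta^2)G\sqrt D}.
\]
The same bound holds for the left side. For $c<\beta\eta^2$ it tends to $0$, a contradiction.

For (ii), suppose that $ps\le cD$ and let $r=1$, so that $B=\Theta(GD)$. As there are finitely many inputs, we may assume that the encoder is deterministic. Consider the $2^B$ inputs $T_{x,x}$, and note the states at both ends of every half in every pass. There is a set $A$ of at least $2^{B-4psG}$ words $x$ for which all these states agree.

For $x,y\in A$, the encoder runs through the same states on $T_{x,y}$. On the left halves it writes what it writes for $T_{x,x}$, and on the right halves what it writes for $T_{y,y}$. The remaining output does not depend on $x$ and $y$. If two words $x\ne x'$ in $A$ gave the same $pG$ strings on the left halves, then $T_{x,x}$ and $T_{x',x}$ would have the same encoding. So by \eqref{eq-tuples}, at most $K^{pG}2^{(1-\eta^2)B}$ words of $A$ cause at most $(1-\eta)B$ output bits on the left halves. The same holds for the right halves. For small $c$ this number is less than $|A|/2$. Hence some $T_{x,x}$ is encoded with more than $2(1-\eta)B$ bits, which contradicts \eqref{eq-budget}.
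\qed
\end{proof}

We can now state in which sense \eqref{eq-source} cannot be improved.

\begin{corollary}\label{cor-barrier}
Let $F$ be a real function on unlabeled trees. Suppose that for every $\epsilon>0$, the bound $F(t)+\epsilon n$ is achieved on all unlabeled trees of large size $n$ by deterministic encoders with $ps=o(n)$, or by encoders with error $1/3$ and $ps=o(\sqrt n)$. Then there is no $\lambda<2$ such that $F(t)\le\lambda H^{\deg}(t)+o(|t|)$ for all unlabeled trees $t$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm-multipass} with $\Sigma=\{\Box\}$ and $D=n$, and take $\epsilon=c/2$.
\qed
\end{proof}

The assumption holds for $F=H_1$. Indeed, in an unlabeled tree the $1$-history of a position is $\Box0$ after an opening symbol and $\Box1$ after a closing symbol. So $H_1(t)$ is at least the first-order empirical entropy of the string $\doc(t)$, which can be attained up to $o(n)$ bits in one pass with $o(n)$ memory \cite[Theorem~3.1]{Gagie07}. By \eqref{eq-source}, the first-order label-shape entropy therefore has the best factor against $H^{\deg}$ among all measures covered by the corollary.

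Finally, in XML a closing tag repeats the label of its node. Theorems~\ref{thm-two}--\ref{thm-multipass} hold for this format as well. Our encoders can ignore the additional labels. In the two patterns of Lemma~\ref{lem-hard}, the closing tags in $\alpha(x)$ depend only on $x$ and those in $\bar\alpha(y)$ only on $y$, so the lower bound proofs do not change. For this format the condition $k\ge2$ cannot be dropped, because the previous tag determines the $1$-history.

\section{Open problems}

For constant error and a constant number $p\ge2$ of passes, our results place the memory threshold between $\Omega(\sqrt D)$ and $\OO(\sqrt{D\log n})$. We do not know whether a second pass removes the logarithm. We have also not determined the optimal factor for $H_k$ over alphabets with fewer than three labels; the most interesting case is that of unlabeled trees and a fixed $k\ge2$. Lastly, we kept $\sigma$ and $k$ fixed, whereas the encodings of \cite{Ganczorz20,HLS19} allow $k=o(\log_\sigma n)$. How does the threshold depend on $\sigma$ and $k$ in that range?

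\begin{thebibliography}{99}

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, 2nd edition, 2006.

\bibitem{FLMM09}
P.~Ferragina, F.~Luccio, G.~Manzini, and S.~Muthukrishnan.
\newblock Compressing and indexing labeled trees, with applications.
\newblock {\em J. ACM}, 57(1), 2009.

\bibitem{FMRS16}
N.~Fran\c{c}ois, F.~Magniez, M.~de Rougemont, and O.~Serre.
\newblock Streaming property testing of visibly pushdown languages.
\newblock In {\em Proc. ESA}, 2016.

\bibitem{Gagie07}
T.~Gagie.
\newblock Bounds for compression in streaming models.
\newblock arXiv:0711.3338, 2007.

\bibitem{GagieM07}
T.~Gagie and G.~Manzini.
\newblock Space-conscious compression.
\newblock In {\em Proc. MFCS}, pages 206--217, 2007.

\bibitem{Ganczorz20}
M.~Ga\'nczorz.
\newblock Using statistical encoding to achieve tree succinctness never seen before.
\newblock In {\em Proc. STACS}, 2020. arXiv:1807.06359.

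\bibitem{Hoeffding63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HLS19}
D.~Hucke, M.~Lohrey, and L.~Seelbach Benkner.
\newblock Entropy bounds for grammar-based tree compressors.
\newblock In {\em Proc. ISIT}, 2019. arXiv:1901.03155.

\bibitem{HLS20}
D.~Hucke, M.~Lohrey, and L.~Seelbach Benkner.
\newblock A comparison of empirical tree entropies.
\newblock arXiv:2006.01695, 2020.

\bibitem{Jacobson89}
G.~Jacobson.
\newblock Space-efficient static trees and graphs.
\newblock In {\em Proc. FOCS}, pages 549--554, 1989.

\bibitem{JSS12}
J.~Jansson, K.~Sadakane, and W.-K. Sung.
\newblock Ultra-succinct representation of ordered trees with applications.
\newblock {\em J. Comput. Syst. Sci.}, 78(2):619--631, 2012.

\bibitem{KonradM10}
C.~Konrad and F.~Magniez.
\newblock Validating XML documents in the streaming model with external memory.
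\newblock arXiv:1012.3311, 2010.

\bibitem{MMN14}
F.~Magniez, C.~Mathieu, and A.~Nayak.
\newblock Recognizing well-parenthesized expressions in the streaming model.
\newblock {\em SIAM J. Comput.}, 43(6), 2014. arXiv:0911.3291.

\bibitem{MMP11}
E.~Mayordomo, P.~Moser, and S.~Perifel.
\newblock Polylog space compression, pushdown compression, and Lempel-Ziv are incomparable.
\newblock {\em Theory Comput. Syst.}, 48(4), 2011. arXiv:0903.4101.

\bibitem{MWY13}
M.~Molinaro, D.~P. Woodruff, and G.~Yaroslavtsev.
\newblock Beating the direct sum theorem in communication complexity with implications for sketching.
\newblock In {\em Proc. SODA}, 2013.

\bibitem{SW73}
D.~Slepian and J.~K. Wolf.
\newblock Noiseless coding of correlated information sources.
\newblock {\em IEEE Trans. Inf. Theory}, 19(4):471--480, 1973.

\bibitem{Smith07}
A.~Smith.
\newblock Scrambling adversarial errors using few random bits, optimal information reconciliation, and better private codes.
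\newblock In {\em Proc. SODA}, 2007.

\end{thebibliography}
\end{document}
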